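\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pr}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{df}[thm]{Definition}
{\theorembodyfont{\upshape}\newtheorem{examp}[thm]{Example}}
\numberwithin{equation}{section}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\hfill$\square$\par\bigskip}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sk}{sk}
\DeclareMathOperator{\Act}{Act}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ox}{\overline{x}}

\begin{document}

\begin{center}
\textbf{MULTIPLIER RULES FOR DIRECTIONAL PARETO MINIMA:\\
SKELETONS AND THE RADON--NIKOD\'YM PROPERTY}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

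\noindent{\small\textbf{Abstract:} The Fritz John rule for Pareto minima with respect to a set of directions $L$ is known when $L$ generates a convex cone. In a Banach space with the Radon--Nikod\'ym property, we determine all closed sets $L$, strictly separated from the origin, for which it holds. The rule is valid for all differentiable problems with $m$ scalar objectives and constraints if and only if it is valid for unconstrained linear problems with $m$ objectives, and if and only if the cone generated by $L$ contains the strongly exposed faces of dimension at most $m$ of its closed convex hull. The equivalence of the first two conditions characterizes the Radon--Nikod\'ym property. The main tool is a parametric form of Stegall's variational principle. We also compute the infimum of the measures of those sets of directions in $\R^n$ that yield the classical multiplier rule.}

\bigskip

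\noindent{\small\textbf{Keywords:} directional Pareto minimality $\cdot$ multiplier rules $\cdot$ hidden convexity $\cdot$ Radon--Nikod\'ym property $\cdot$ variational principles}

\bigskip

\noindent{\small\textbf{Mathematics Subject Classification (2020):} 90C46 $\cdot$ 90C29 $\cdot$ 46B22 $\cdot$ 49J53}

\section{Introduction and notation}

Chelmu\c{s}, Durea and Florea \cite{CDF} introduced a notion of Pareto minimality in which a point $\ox$ is compared only with the points of $\ox+\cone L$, where $L$ is a closed set of unit vectors. For smooth problems they obtained multipliers for which the derivative of the Lagrangian is nonnegative on $L$ \cite[Theorems 3.9 and 3.13]{CDF}, assuming that $\cone L$ is convex. They proposed the concept as a model for situations in which some directions can be dropped. However, dropping directions usually destroys convexity, as happens when one keeps only sparse vectors or matrices of low rank. We ask which directions can be dropped without losing the multiplier rule.

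For a nonconvex cone, the available conditions use the limiting normal cone \cite[Theorem 3.20]{CDF} or its directional variants \cite{BGO,MY}. They apply very generally, but their conclusion is different. For instance, let $L$ consist of the unit vectors of $\R^n$ with at most $m<n$ nonzero coordinates. The limiting normal cone to $\cone L$ at $0$ contains every vector with $m$ zero coordinates, while only the zero functional is nonnegative on $L$.

Our main result, Theorem \ref{main}, answers the question when $0\notin\cl\conv L$ and the space has the Radon--Nikod\'ym property. The multiplier rule holds for all problems whose derivative has rank at most $m$ exactly when $\cone L$ contains the strongly exposed faces of dimension at most $m-1$ of a base of its closed convex hull. Moreover, it is enough to test the rule on linear problems without constraints: it then follows for all differentiable problems, including those with nonlinear equality constraints. No constraint qualification or compactness is assumed. Neither hypothesis can be omitted. The linear test fails in every Banach space without the Radon--Nikod\'ym property (Theorem \ref{rnp}), and it can fail in $\R^3$ if $0\in\conv L$ (Example \ref{twosided}).

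The linear part of this picture has a long history. Dubins' theorem \cite{Dub} explains why faces of low dimension can have the same linear images as the whole convex set; see also \cite{AW,Barv,Pat}. Conversely, closed sets with convex projections must contain certain extremal parts of their convex hulls \cite{BCD,BD}. Skeletons of compact convex sets were studied in \cite{LR}. Our difficulty is to solve a \emph{nonlinear} equation exactly on the skeleton of a set that need not be compact in any topology. Fixed point proofs of multiplier rules over convex sets are classical \cite{Hal}. Closer to our argument, Chandrasekaran, Duff, Rodriguez and Shu \cite{CDRS} derive hidden convexity on a compact space from the assumption that a Lagrangian has optimizers depending continuously on the multipliers. We show that a set-valued substitute for this assumption, with values in the skeleton, always holds after a small perturbation.

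The perturbation is provided by Theorem \ref{param}, a parametric form of Stegall's principle \cite{Ste}. The parametric principles of \cite{DP,Geo,Ves} use convexity assumptions and nonlinear perturbations, and that of \cite{TZ} concerns generic parameters. Ours uses perturbations that are linear in the variable and reaches every parameter. It includes a bound on the dimension of the solution sets, of the kind obtained by Bernard and Contreras \cite{BC} in a compact setting. The use of weak$^*$ compact convex sets at positive distance from a Radon--Nikod\'ym set is inspired by Ghoussoub and Maurey \cite{GM}.

Section 2 contains the definitions and first examples. Section 3, the main one, proves in turn the variational principle, the characterization of the multiplier rule, and the necessity of the Radon--Nikod\'ym property. Section 4 determines how small a set of directions can be, and Section 5 collects some conclusions.

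\bigskip

Throughout, $X\neq\{0\}$ is a real Banach space, regarded as a subspace of $X^{**}$, and $Y,Z$ are real normed spaces. We write $D_X$ and $S_X$ for the closed unit ball and the unit sphere, $d$ for the distance given by the norm, and $|\cdot|$ for the Euclidean norm. Cones contain $0$, and $K^+$ is the positive dual of a cone $K$. The letter $L$ always denotes a nonempty closed subset of $S_X$, so that $\cone L$ is closed. The letter $m$ denotes a positive integer.

A \emph{slice} of a set is a nonempty intersection of it with an open half-space. An \emph{RN set} is a nonempty closed bounded convex set each of whose nonempty subsets has slices of arbitrarily small diameter. The space $X$ has the \emph{Radon--Nikod\'ym property} if all its nonempty closed bounded convex subsets are RN sets. Reflexive spaces and separable dual spaces have this property, and nonempty weakly compact convex sets are RN sets in any Banach space (see \cite{Bou}).

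\section{The properties under study}

Let $K\subset Y$ and $Q\subset Z$ be convex cones with nonempty interior, with $K\neq Y$. Given $f:X\to Y$, $g:X\to Z$ and $h:X\to\R^p$, consider the problem
\[
(P)\qquad\text{minimize } f(x),\quad\text{subject to } g(x)\in-Q,\quad h(x)=0.
\]
We allow $Z=\{0\}$ and $p=0$. A constraint given by an arbitrary convex cone in a finite dimensional space takes this form after splitting off a complement of the span of the cone.

We always assume that $\ox$ is feasible, that $f,g,h$ are Fr\'echet differentiable at $\ox$, and that $h$ is continuous around $\ox$. The \emph{rank} of $(P)$ is the rank of the operator $(\nabla f(\ox),\nabla g(\ox),\nabla h(\ox))$. It is at most $\dim Y+\dim Z+p$. The following notion is taken from \cite[Definition 2.4]{CDF}.

\begin{df}
The point $\ox$ is a local weak directional Pareto minimum of $(P)$ with respect to $L$, briefly an $L$-minimum, if it has a neighborhood $U$ such that no feasible $x\in U\cap(\ox+\cone L)$ satisfies $f(x)-f(\ox)\in-\inte K$.
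\end{df}

\begin{df}
The Fritz John condition holds on a set $M\subset X$ if there are $y^*\in K^+$, $z^*\in Q^+$ and $\tau\in\R^p$, not all zero, such that $z^*(g(\ox))=0$ and
\begin{equation}\label{FJ}
y^*(\nabla f(\ox)u)+z^*(\nabla g(\ox)u)+\langle\tau,\nabla h(\ox)u\rangle\geq0\quad\text{for all }u\in M.
\end{equation}
The set $L$ has the multiplier property of order $m$ if the Fritz John condition holds on $L$ at every $L$-minimum of every problem $(P)$ of rank at most $m$.
\end{df}

Inequality (\ref{FJ}) passes from $M$ to $\cl\conv\cone M$. Thus the multiplier property says that testing the directions in $L$ gives the same Fritz John condition as testing all of $\cl\conv\cone L$. Restricting it to linear problems without constraints, with $K=\R^m_+$, gives the next property.

\begin{df}
The set $L$ has the scalarization property of order $m$ if for all $x_1^*,\dots,x_m^*\in X^*$, either some $\ell\in L$ satisfies $x_i^*(\ell)<0$ for every $i$, or some convex combination of the $x_i^*$ is nonnegative on $L$.
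\end{df}

\begin{examp}
Let $L=\{(1,0),(0,1)\}\subset\R^2$, $f(x)=-x_1-x_2$ and $h(x)=x_1-x_2$. The origin is the only feasible point of $\cone L$, so it is an $L$-minimum. Inequality (\ref{FJ}) on $L$ reads $-y^*\pm\tau\geq0$, which forces $y^*=\tau=0$. Hence the convexity assumption cannot simply be deleted.
\end{examp}

In general, the scalarization property is much weaker than the multiplier property.

\begin{examp}\label{twosided}
Let $X=\R^n$ with $n\geq3$, and put
\[
U:=\{x\mid x_1>0,\ 0<x_n|x|<x_1^2\},\qquad L:=S_X\setminus U.
\]
Then $\cone L=X\setminus U$. The set $U$ contains no line: on such a line $x_1$ and $x_n$ would be positive, hence constant, while $|x|$ is unbounded. Therefore $T(\cone L)=T(X)$ for every linear $T:X\to\R^{n-1}$. By separation, $L$ has the scalarization property of order $n-1$.

Take $f(x)=-x_1$ and $h(x)=x_n-x_1^2$. Every feasible $x$ with $|x|<1$ and $f(x)<0$ lies in $U$, so the origin is an $L$-minimum. Since $L$ contains $\pm e_1$ and $\pm e_n$, inequality (\ref{FJ}) forces $y^*=\tau=0$. Thus $L$ lacks even the multiplier property of order $2$.
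\end{examp}

We call $L$ \emph{one-sided} if $0\notin\cl\conv L$, that is, if $\inf_Le^*>0$ for some $e^*\in X^*$. In this case we put
\begin{equation}\label{base}
C:=\cl\conv\cone L,\qquad B:=\{u\in C\mid e^*(u)=1\}.
\end{equation}
On $C$ one has $e^*(u)\geq\|u\|\inf_Le^*$. Hence $B$ is closed, bounded and convex, and $C=\cone B$. We call $B$ a \emph{base} of $C$.

\begin{df}
Let $B\subset X$ be any nonempty closed bounded convex set. A strongly exposed face of $B$ is the set of minimizers on $B$ of a functional $x^*\in X^*$ for which every minimizing sequence in $B$ has a norm convergent subsequence. For an integer $k\geq0$, the skeleton $\sk_kB$ is the union of the strongly exposed faces of dimension at most $k$.
\end{df}

Such faces are nonempty, compact and convex. We allow $x^*=0$ when $B$ is compact. For a polytope, $\sk_kB$ is the usual $k$-skeleton. In infinite dimensions even its closure may miss some extreme points.

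\begin{examp}\label{l2}
Let $\Delta:=\cl\conv\{e_i\mid i\geq1\}=\{x\in\ell_2\mid x\geq0,\ \sum x_i\leq1\}$. For $y\in\ell_2$, the infimum of $\langle y,\cdot\rangle$ on $\Delta$ is $\inf_iy_i\leq0$. If it is zero, then $(e_i)$ is a minimizing sequence without convergent subsequences. If it is negative, the set of minimizers is the convex hull of finitely many $e_i$. Hence $\sk_{m-1}\Delta$ lies in the closed set $\Delta_m$ of probability vectors with at most $m$ nonzero coordinates. The extreme point $0$ belongs to no $\Delta_m$.
\end{examp}

\section{Multiplier rules for directional minima}

The minimizers of a linear Lagrangian with $k$ multipliers form a $k$-parameter family of faces. We first show that, after a small perturbation, all these faces are strongly exposed and have dimension at most $k$. A fixed point argument then finds a feasible point on one of them.

\subsection{A parametric variational principle}

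We use Stegall's principle \cite{Ste} in the following form. If $B$ is an RN set and $\psi:B\to\R$ is lower semicontinuous and bounded below, then there are $x^*\in X^*$ of arbitrarily small norm such that $\psi+x^*$ has a \emph{strong minimum} on $B$, that is, a minimizer to which every minimizing sequence converges.

In this subsection $M$ is a nonempty closed subset of an RN set $B$, and $\Omega$ is a nonempty compact metric space of covering dimension at most $k<\infty$. The function $\varphi:\Omega\times M\to\R$ is bounded and lower semicontinuous in its second variable, and the family $\{\varphi(\cdot,x)\mid x\in M\}$ is equicontinuous. We put
\[
\mu(t,x^*):=\inf_{x\in M}\big(\varphi(t,x)+x^*(x)\big).
\]
This function is continuous on $\Omega\times X^*$. We denote by $\mathcal C$ the Banach space of norm continuous maps $\Gamma:\Omega\to X^*$, with the supremum norm.

Identify $x\in M$ with $(x,\varphi(\cdot,x))$, and let $\Xi$ be the closure of $M$ in $(X^{**},w^*)\times C(\Omega)$. By the theorems of Alaoglu and Arzel\`a--Ascoli, $\Xi$ is compact. For $\xi=(v_\xi,\varphi_\xi)\in\Xi$ put
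\[
J_\Gamma(t,\xi):=\varphi_\xi(t)+v_\xi(\Gamma(t)).
\]
This is jointly continuous in $(\Gamma,t,\xi)$, and its minimum over $\Xi$ is $\mu(t,\Gamma(t))$. For fixed $\Gamma$, the functions $J_\Gamma(\cdot,\xi)$ are equicontinuous. Define the compact set
\[
\Act\Gamma:=\{\xi\in\Xi\mid J_\Gamma(t,\xi)=\mu(t,\Gamma(t))\text{ for some }t\in\Omega\}.
\]
For a closed set $E\subset\Xi$, the set
\[
\mathcal O(E):=\{\Gamma\in\mathcal C\mid E\cap\Act\Gamma=\emptyset\}
\]
is open, because $\Omega\times E$ is compact. We call $E$ \emph{avoidable} if $\mathcal O(E)$ is dense. We write $H(E)$ for the weak$^*$ closed convex hull of $\{v_\xi\mid\xi\in E\}$.

For $\varepsilon>0$, let $\Xi_\varepsilon$ be the set of those $\xi\in\Xi$ with the following property: for every neighborhood $U$ of $\xi$ and every finite dimensional subspace $W\subset X$, there is $x\in M\cap U$ with $d(x,W)>\varepsilon$. This set is closed. Our aim is to show that it is avoidable.

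\begin{pr}\label{two}
Let $\varepsilon>0$ and $\theta:=\varepsilon/(4(k+1))$. A nonempty closed set $E\subset\Xi$ is avoidable in each of the following cases:

(i) $H(E)$ is at positive distance from $B$;

(ii) $E\subset\Xi_\varepsilon$, and there is $x_0\in X$ with $\|v_\xi-x_0\|\leq\theta$ for all $\xi\in E$.
\end{pr}

\begin{proof}
Fix $\Gamma\in\mathcal C$ and $\delta>0$. We find $\Gamma'\in\mathcal O(E)$ with $\|\Gamma'-\Gamma\|\leq\delta$.

(i) Let $2\rho>0$ be the distance, and take $0<\eta<\delta\rho$. By compactness of $\Omega$, there is a finite set $F\subset M$ such that
\[
\min_{x\in F}J_\Gamma(t,x)<\mu(t,\Gamma(t))+\eta\quad\text{for all }t\in\Omega.
\]
The weak$^*$ compact convex sets $H(E)-\conv F$ and $\rho D_{X^{**}}$ are disjoint. Hence there is $w\in S_{X^*}$ with $v_\xi(w)-w(x)\geq\rho$ for all $\xi\in E$ and $x\in F$. Put $\Gamma'(t):=\Gamma(t)+\delta w$. Given $t$, choose $x\in F$ attaining the minimum above. Then
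\[
J_{\Gamma'}(t,\xi)-J_{\Gamma'}(t,x)\geq-\eta+\delta\rho>0\quad\text{for all }\xi\in E,
\]
so $\Gamma'\in\mathcal O(E)$.

(ii) Take $0<\eta<\delta\theta/3$. Choose an open cover $V_1,\dots,V_N$ of $\Omega$ in which each point belongs to at most $k+1$ sets, and points $t_j\in V_j$, such that
\[
|J_\Gamma(t,\xi)-J_\Gamma(t_j,\xi)|\leq\eta\quad\text{for all }t\in V_j,\ \xi\in\Xi.
\]
Let $(p_j)$ be a subordinate partition of unity, and let $\xi_j$ minimize $J_\Gamma(t_j,\cdot)$ on $E$.

We choose $x_j\in M$ and $w_j\in S_{X^*}$ successively for $j=1,\dots,N$. Put $W_j:=\spn\{x_0,\dots,x_{j-1}\}$. Since $\xi_j\in\Xi_\varepsilon$ and $\|v_{\xi_j}-x_0\|\leq\theta$, there is $x_j\in M$ with
\[
d(x_j,W_j)>\varepsilon,\qquad J_\Gamma(t_j,x_j)<J_\Gamma(t_j,\xi_j)+\eta,\qquad w_i(x_j-x_0)<2\theta\quad(i<j).
\]
By the Hahn--Banach theorem, there is $w_j\in S_{X^*}$ vanishing on $W_j$ with $w_j(x_j)<-\varepsilon$. For $i>j$ we then have $w_i(x_j-x_0)=0$. Thus
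\[
w_j(x_j-x_0)<-\varepsilon,\qquad w_i(x_j-x_0)<2\theta\quad\text{for all }i\neq j.
\]
Put $w(t):=\sum_ip_i(t)w_i$ and $\Gamma':=\Gamma+\delta w$. Given $t$, choose $j$ with $p_j(t)\geq1/(k+1)$. Then $t\in V_j$ and
\[
w(t)(x_j-x_0)\leq-\frac{\varepsilon}{k+1}+2\theta=-2\theta.
\]
For $\xi\in E$ we have $(v_\xi-x_0)(w(t))\geq-\theta$ and
\[
J_\Gamma(t,\xi)\geq J_\Gamma(t_j,\xi_j)-\eta\geq J_\Gamma(t,x_j)-3\eta.
\]
Consequently $J_{\Gamma'}(t,\xi)-J_{\Gamma'}(t,x_j)\geq-3\eta+\delta\theta>0$, and $\Gamma'\in\mathcal O(E)$.
\end{proof}

The assumption that $B$ is an RN set enters in the next step, where it reduces everything to these two cases.

\begin{pr}\label{avoid}
The set $\Xi_\varepsilon$ is avoidable for every $\varepsilon>0$.
\end{pr}

\begin{proof}
Otherwise there is a nonempty open set $\mathcal U\subset\mathcal C$ such that $\Xi_\varepsilon$ meets $\Act\Gamma$ for every $\Gamma\in\mathcal U$. By compactness and Zorn's lemma, there is a minimal closed set $E\subset\Xi_\varepsilon$ with this property.

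If $U$ is a nonempty relatively open subset of $E$, then $\cl U$ is not avoidable. Indeed, the open set $\mathcal U\cap\mathcal O(E\setminus U)$ is nonempty by minimality. It cannot meet $\mathcal O(\cl U)$, since $\mathcal U\cap\mathcal O(E)=\emptyset$.

By Stegall's principle, there is $x^*\in D_{X^*}$ such that
\[
\psi(x):=d(x,H(E))+x^*(x)
\]
has a strong minimum on $B$ at some point $x_0$. Put
\[
\nu:=\min_{\xi\in E}v_\xi(x^*)=\min_{q\in H(E)}q(x^*).
\]
Since $\|x^*\|\leq1$, we have $\nu\leq\psi(x_0)$.

For each $n$, the set $U_n:=\{\xi\in E\mid v_\xi(x^*)<\nu+1/n\}$ is nonempty and relatively open. By Proposition \ref{two}(ii), some $\xi\in\cl U_n$ satisfies $\|v_\xi-x_0\|>\theta$. Hence, for some $z_n^*\in S_{X^*}$, the relatively open set
\[
U_n':=\{\xi\in U_n\mid(v_\xi-x_0)(z_n^*)>\theta\}
\]
is nonempty. By Proposition \ref{two}(i), there are $q_n\in H(\cl U_n')\subset H(E)$ and $y_n\in B$ with $\|y_n-q_n\|<1/n$. Since $q_n(x^*)\leq\nu+1/n$ and $(q_n-x_0)(z_n^*)\geq\theta$, we obtain
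\[
\psi(y_n)\leq\nu+\frac3n\leq\psi(x_0)+\frac3n,\qquad\|y_n-x_0\|\geq\theta-\frac1n.
\]
This contradicts the fact that the minimum at $x_0$ is strong.
\end{proof}

We turn to the dimension of the solution sets. For a continuous linear map $\pi:X\to\R^{k+1}$, a point $c\in\R^{k+1}$ and $r>0$, let $N(\pi,c,r)$ be the closed set of all $(t,x^*)\in\Omega\times X^*$ such that
\begin{equation}\label{thick}
\mu(t,x^*+\pi^*y)\leq\mu(t,x^*)+\langle y,c\rangle-r|y|\quad\text{for all }y\in\R^{k+1}.
\end{equation}
Suppose that $x_0,\dots,x_{k+1}$ minimize $\varphi(t,\cdot)+x^*$ on $M$, and that the convex hull of the points $\pi x_i$ contains the closed ball with center $c$ and radius $r$. Then $\min_i\langle y,\pi x_i\rangle\leq\langle y,c\rangle-r|y|$ for every $y$, so $(t,x^*)\in N(\pi,c,r)$.

\begin{pr}\label{dim}
The maps $\Gamma\in\mathcal C$ whose graph misses $N(\pi,c,r)$ form an open dense set.
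\end{pr}

\begin{proof}
Openness follows from the compactness of $\Omega$. Fix $\Gamma\in\mathcal C$. If both $(t,\Gamma(t)+\pi^*y_1)$ and $(t,\Gamma(t)+\pi^*y_2)$ belong to $N(\pi,c,r)$, then adding two instances of (\ref{thick}) gives $0\leq-2r|y_1-y_2|$, so $y_1=y_2$. Hence the compact set
\[
\{(t,y)\mid|y|\leq1,\ (t,\Gamma(t)+\pi^*y)\in N(\pi,c,r)\}
\]
is the graph of a continuous map on a closed, possibly empty, subset of $\Omega$. Extend it to a continuous map $\beta:\Omega\to\R^{k+1}$.

Since $\dim\Omega\leq k$, every continuous map $\Omega\to\R^{k+1}$ is a uniform limit of continuous maps without zeros \cite[Theorem VI.1]{HW}. Given $\delta\in(0,1)$, choose such a map $\beta'$ within $\delta$ of $\beta$, and put $y:=\beta-\beta'$. Then $|y(t)|\leq\delta$ and $y(t)\neq\beta(t)$ for all $t$. So the graph of $\Gamma+\pi^*y$ misses $N(\pi,c,r)$.
\end{proof}

\begin{thm}\label{param}
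There is a dense $G_\delta$ subset of $\mathcal C$ every member $\Gamma$ of which has the following properties:

(a) if $(t_n)\subset\Omega$, $(x_n)\subset M$ and $\varphi(t_n,x_n)+\Gamma(t_n)(x_n)-\mu(t_n,\Gamma(t_n))\to0$, then $(x_n)$ has a norm convergent subsequence;

(b) for every $t\in\Omega$, the minimizers of $\varphi(t,\cdot)+\Gamma(t)$ on $M$ form a nonempty compact subset of an affine subspace of dimension at most $k$.
\end{thm}

\begin{proof}
By Proposition \ref{avoid}, $\mathcal G:=\bigcap_j\mathcal O(\Xi_{1/j})$ is a dense $G_\delta$ set. We claim the following.

\smallskip
\noindent$(*)$ If $\Gamma_n\to\Gamma\in\mathcal G$, $t_n\to t$, $x_n\in M$ and $J_{\Gamma_n}(t_n,x_n)-\mu(t_n,\Gamma_n(t_n))\to0$, then a subsequence of $(x_n)$ converges in norm to a minimizer of $J_\Gamma(t,\cdot)$ on $M$.
\smallskip

By equicontinuity, $(x_n)$ is a minimizing sequence for $J_\Gamma(t,\cdot)$. So all its cluster points in $\Xi$ lie in $\Act\Gamma$. Fix $j$. The compact set $\Act\Gamma$ misses $\Xi_{1/j}$, so it is covered by finitely many open sets $U_i$ such that $M\cap U_i$ lies within $1/j$ of a finite dimensional subspace $W_i$. For large $n$ we have $x_n\in\bigcup_iU_i$, hence $d(x_n,\sum_iW_i)\leq1/j$. As $j$ is arbitrary, the bounded sequence $(x_n)$ is totally bounded. Closedness of $M$ and lower semicontinuity now give $(*)$.

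Thus every $\Gamma\in\mathcal G$ satisfies (a) and has nonempty compact sets of minimizers. For $\Gamma\in\mathcal G$, let $\Sigma_j(\Gamma)$ be the set of tuples $(x_0,\dots,x_{k+1})\in M^{k+2}$ whose entries minimize $J_\Gamma(t,\cdot)$ for a common $t$ and satisfy
\[
\Big\|\sum_{i=1}^{k+1}s_i(x_i-x_0)\Big\|\geq\frac{|s|}{j}\quad\text{for all }s\in\R^{k+1}.
\]
By $(*)$, if $\Gamma_n\to\Gamma$ in $\mathcal G$ and $\sigma_n\in\Sigma_j(\Gamma_n)$, then a subsequence of $(\sigma_n)$ converges to an element of $\Sigma_j(\Gamma)$. So $\Sigma_j$ is upper semicontinuous with compact, possibly empty, values. In particular, $\mathcal G_j:=\{\Gamma\in\mathcal G\mid\Sigma_j(\Gamma)=\emptyset\}$ is open in $\mathcal G$.

To see that it is dense, fix $\Gamma\in\mathcal G$. Each $\sigma\in\Sigma_j(\Gamma)$ is affinely independent, so some $\pi$ maps it onto the vertices of a nondegenerate simplex in $\R^{k+1}$. There are then $c,r$ and an open neighborhood $V_\sigma$ of $\sigma$ such that $\conv\pi(\sigma')$ contains the closed ball with center $c$ and radius $r$ for all $\sigma'\in V_\sigma$. Finitely many sets $V_\sigma$ cover $\Sigma_j(\Gamma)$, and they also cover $\Sigma_j(\Gamma')$ for all $\Gamma'\in\mathcal G$ near $\Gamma$.

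By Proposition \ref{dim}, there are $\Gamma'\in\mathcal G$ arbitrarily near $\Gamma$ whose graphs miss the finitely many corresponding sets $N(\pi,c,r)$. By the observation following (\ref{thick}), these maps lie in $\mathcal G_j$. Baire's theorem shows that $\bigcap_j\mathcal G_j$ is a dense $G_\delta$ subset of $\mathcal C$. For its members, no set of minimizers contains $k+2$ affinely independent points, which proves (b).
\end{proof}

\subsection{The characterization of the multiplier rule}

We first solve nonlinear equations on the skeleton.

\begin{pr}\label{solve}
Let $B$ be an RN set, $a\in X^*$, and $A:X\to\R^k$ a continuous linear map with $0\in\inte A(B)$, where $k\geq0$. Let $b\in B$ satisfy $a(b)>0$ and $Ab=0$. Then there is $\delta>0$ such that every continuous map $\psi:B\to\R^k$ with $\sup_B|\psi-A|\leq\delta$ has a zero $x\in\sk_kB$ with $a(x)\geq a(b)/2$.
\end{pr}

\begin{proof}
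Choose $\rho>0$ with $\rho D_{\R^k}\subset A(B)$, and put $\eta:=a(b)/4$. Choose $r>0$ with $\rho r>2\sup_B|a|+2\eta$, and put $\delta:=\eta/r$.

Apply Theorem \ref{param} with $M=B$, $\varphi=0$ and $\Omega=rD_{\R^k}$. It gives $\Gamma$ satisfying (a), (b) and
\begin{equation}\label{lagr}
|\Gamma(\lambda)(y)+a(y)-\langle\lambda,Ay\rangle|\leq\eta/2\quad\text{for all }\lambda\in\Omega,\ y\in B.
\end{equation}
Let $\Phi(\lambda)$ be the set of minimizers of $\Gamma(\lambda)$ on $B$. It is nonempty, convex and contained in $\sk_kB$. The graph of $\Phi$ is closed, and by (a) it is compact. Hence $B_0:=\cl\conv\Phi(\Omega)$ is a compact convex subset of $B$.

Given $\psi$, consider on $B_0\times\Omega$ the set-valued map
\[
(x,\lambda)\mapsto\Phi(\lambda)\times\{\lambda'\in\Omega\mid\langle\lambda',\psi(x)\rangle=r|\psi(x)|\}.
\]
It has closed graph and nonempty convex values in $B_0\times\Omega$. By the Kakutani--Fan--Glicksberg theorem \cite{Gli}, it has a fixed point $(x,\lambda)$. Then $x\in\sk_kB$ and $\langle\lambda,Ax\rangle\geq\langle\lambda,\psi(x)\rangle-r\delta\geq-\eta$. Since $x$ minimizes $\Gamma(\lambda)$, relation (\ref{lagr}) gives
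\[
a(y)-\langle\lambda,Ay\rangle\leq a(x)+2\eta\quad\text{for all }y\in B.
\]
Taking $y=b$, we get $a(x)\geq a(b)/2$. If $\psi(x)\neq0$, then $|\lambda|=r$. Taking $y\in B$ with $Ay=-\rho\lambda/r$, we get $\rho r\leq2\sup_B|a|+2\eta$, a contradiction. So $\psi(x)=0$.
\end{proof}

The next multiplier rule does not require $L$ to be one-sided.

\begin{thm}\label{rule}
Let $B$ be an RN set with $\sk_{m-1}B\subset\cone L$. If $\ox$ is an $L$-minimum of a problem $(P)$ of rank at most $m$, then the Fritz John condition holds on $B$.
\end{thm}

\begin{proof}
Put $T:=(\nabla f(\ox),\nabla g(\ox),\nabla h(\ox))$, $V:=\cone T(B)$ and $W:=\spn V$. Then $\dim W\leq m$. Let $V^\circ$ be the interior of the convex cone $V$ in $W$; it is dense in $V$. Let $\pi:W\to\R^p$ be the projection on the last component. If $\pi$ is not onto, take $y^*=0$, $z^*=0$ and $\tau\neq0$ orthogonal to $\pi(W)$. So assume that $\pi$ is onto, and put
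\[
G:=(-\inte K)\times(-\inte Q-\cone\{g(\ox)\})\times\{0\}.
\]
The convex set $V^\circ-G$ is open in $Y\times Z\times\R^p$. Indeed, $G$ is open in $Y\times Z\times\{0\}$, and a linear right inverse of $\pi$ splits every small vector into a small vector of $W$ and a small vector of $Y\times Z\times\{0\}$.

Suppose first that $0\notin V^\circ-G$. Then a nonzero continuous functional $(y^*,z^*,\tau)$ is nonnegative on the closure of this set. The closure contains $T(B)$, $K\times Q\times\{0\}$ and $(0,g(\ox),0)$. Hence (\ref{FJ}) holds on $B$, $y^*\in K^+$, $z^*\in Q^+$ and $z^*(g(\ox))\geq0$. Since $g(\ox)\in-Q$, the last inequality is an equality, and the conclusion follows.

It remains to exclude the existence of $w\in V^\circ\cap G$. Such a $w$ is nonzero, because $0\notin\inte K$. Write $\dim W=k+1$, so that $0\leq k\leq m-1$. The components of $\pi$ are linearly independent and vanish at $w$. So there is a linear isomorphism $(\alpha,\beta):W\to\R\times\R^k$ which sends $w$ to $(1,0)$ and for which the first $p$ components of $\beta$ are those of $\pi$.

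Extend $\alpha\circ T$ and $\beta\circ T$ from $\spn B$ to continuous linear maps $a$ and $A$ on $X$. The cone generated by $(a,A)(B)$ is a neighborhood of $(1,0)$. Hence some $b\in B$ satisfies $a(b)>0$ and $Ab=0$. Also $\cone A(B)=\R^k$, which gives $0\in\inte A(B)$ by convexity.

For small $t>0$, define $\psi_t:B\to\R^k$ by replacing the first $p$ components of $Ax$ with $h(\ox+tx)/t$. Since $B$ is bounded, $\psi_t$ is continuous for small $t$ and tends to $A$ uniformly on $B$ as $t\downarrow0$. Proposition \ref{solve} gives points
\[
x_t\in\sk_kB\subset\cone L,\qquad\psi_t(x_t)=0,\qquad a(x_t)\geq a(b)/2.
\]
Thus $h(\ox+tx_t)=0$ and $Ax_t\to0$. Along a sequence $t\downarrow0$ we have $a(x_t)\to s>0$, and so $Tx_t\to sw\in G$. Write $sw=(w_1,w_2,0)$, and choose $\gamma\geq0$ with $w_2+\gamma g(\ox)\in-\inte Q$. Along this sequence,
\begin{align*}
t^{-1}\big(f(\ox+tx_t)-f(\ox)\big)&\to w_1\in-\inte K,\\
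t^{-1}\big(g(\ox+tx_t)-(1-\gamma t)g(\ox)\big)&\to w_2+\gamma g(\ox)\in-\inte Q.
\end{align*}
For small $t$ we have $(1-\gamma t)g(\ox)\in-Q$. Therefore $\ox+tx_t$ is feasible and $f(\ox+tx_t)-f(\ox)\in-\inte K$. This contradicts the minimality of $\ox$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{main}
Let $L$ be one-sided, and let $C,B$ be given by (\ref{base}). Assume that $B$ is an RN set, which is automatic if $X$ has the Radon--Nikod\'ym property. For every $m$, the following assertions are equivalent:

(i) $L$ has the multiplier property of order $m$;

(ii) $\cl T(\cone L)$ is convex for every continuous linear map $T:X\to\R^m$;

(iii) $L$ has the scalarization property of order $m$;

(iv) $\sk_{m-1}B\subset\cone L$.
\end{thm}

\begin{proof}
(i)$\Rightarrow$(ii). Let $w\neq0$ be an interior point of $T(C)$ in $W:=\spn T(C)$. Choose an isomorphism $(\alpha,\beta):W\to\R\times\R^k$ sending $w$ to $(1,0)$, and extend it linearly to $\R^m$. Consider the problem of minimizing $-\alpha(Tx)$ subject to $\beta(Tx)=0$, at $\ox=0$. The Fritz John condition on $L$ would give a nonzero functional on $W$ that is nonnegative on $T(C)$ and nonpositive at the interior point $w$. This is impossible.

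By (i), the origin is not an $L$-minimum. So some $u\in\cone L$ satisfies $\alpha(Tu)>0$ and $\beta(Tu)=0$, that is, $Tu$ is a positive multiple of $w$. Thus $T(\cone L)$ contains the relative interior of $T(C)$, and its closure is the convex set $\cl T(C)$.

(ii)$\Rightarrow$(iii). Put $T:=(x_1^*,\dots,x_m^*)$. If $T(L)$ misses $-\inte\R^m_+$, then so does the convex cone $\cl T(\cone L)$. Separating these two sets gives the required convex combination.

(iii)$\Rightarrow$(iv). Let $F$ be a face of dimension at most $m-1$, strongly exposed by $x^*$. Put $\nu:=\min_Bx^*$ and fix $x\in F$. Choose continuous affine functions $a_1,\dots,a_{m-1}$ whose only common zero in $F$ is $x$, and put $a_m:=-\sum_{i<m}a_i$. For each $n$, the $m$ functions
\[
u\mapsto x^*(u)-\nu-\frac1n+a_i(u),\qquad i=1,\dots,m,
\]
are negative at $x$. Since $e^*=1$ on $B$, they agree on $B$ with continuous linear functionals. No convex combination of these functionals is nonnegative on $L$, since it would then be nonnegative at $x\in C$. By (iii) and rescaling, all $m$ functions are negative at some $u_n\in B\cap\cone L$.

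Summing the $m$ inequalities gives $x^*(u_n)<\nu+1/n$. Since $x^*(u_n)\geq\nu$, we also have $a_i(u_n)<1/n$ for every $i$. As $\sum_ia_i=0$, it follows that $a_i(u_n)\to0$ for every $i$. A subsequence of $(u_n)$ therefore converges to a common zero of the $a_i$ in $F$, that is, to $x$. Since $\cone L$ is closed, $x\in\cone L$.

(iv)$\Rightarrow$(i). This follows from Theorem \ref{rule}, because $L\subset\cone B$.
\end{proof}

\subsection{Necessity of the Radon--Nikod\'ym property}

We use two known results. The first is the Asplund--Namioka--Bourgain superlemma \cite[Theorem 3.4.1]{Bou}: if a closed bounded convex set is the closed convex hull of a proper closed convex subset and a closed convex subset of diameter less than $\delta$, then it has a slice of diameter less than $\delta$. The second is B\'ar\'any's theorem \cite{Bar}: if a point of $\R^m$ lies in the convex hull of each of $m+1$ sets, then it is a convex combination of $m+1$ points, one from each set.

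\begin{thm}\label{rnp}
Let $m\geq2$. The space $X$ has the Radon--Nikod\'ym property if and only if every one-sided set $L\subset S_X$ with the scalarization property of order $m$ has the multiplier property of order $m$.

If $X$ lacks the Radon--Nikod\'ym property, there is a counterexample with $L$ countable, one linear objective and one linear equality constraint.
\end{thm}

\begin{proof}
One implication is contained in Theorem \ref{main}. Suppose that $X$ lacks the property, and fix $e^*\neq0$. Since the property is stable under finite products, $\ker e^*$ lacks it too. So there are $\varepsilon>0$ and a nonempty closed bounded convex set $B_0\subset\{e^*=1\}$ all of whose slices have diameter at least $3\varepsilon$. Put $R:=\sup_{x\in B_0}\|x\|$.

We begin with a standard observation (compare \cite{HM}): for every finite dimensional subspace $W$,
\begin{equation}\label{far}
B_0=\cl\conv\{x\in B_0\mid d(x,W)>\varepsilon\}.
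\end{equation}
Otherwise some slice $U$ lies within $\varepsilon$ of $W$. It is then covered by finitely many closed convex sets $C_i\subset B_0$ of diameter less than $3\varepsilon$. Keep a minimal subfamily which, together with $B_0\setminus U$, has closed convex hull $B_0$. This subfamily is nonempty, and removing one member leaves a proper closed convex hull. The superlemma gives a slice of diameter less than $3\varepsilon$, a contradiction.

By (\ref{far}), we can choose successively nonempty finite sets $F_j\subset B_0$ with the following properties, where $W_j:=\spn(F_1\cup\dots\cup F_j)$:
\begin{align}
d(x,W_j)&>\varepsilon&&\text{for }x\in F_{j+1},\label{F1}\\
d(x,\conv F_{j+1})&<1/j&&\text{for }x\in F_1\cup\dots\cup F_j.\label{F2}
\end{align}
For $n\geq1$ put $j_n:=n(m+1)$. Let $P_n$ be the compact set of all convex combinations $\sum_{i=0}^m\lambda_ix_i$ with $x_i\in F_{j_n+1+i}$. Choose a finite $1/n$-net $N_n\subset P_n$, and put
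\[
S:=\bigcup_nN_n\subset B_0,\qquad L:=\{x/\|x\|\mid x\in S\}.
\]

We show that $L$ is closed. Take $x=\sum_i\lambda_ix_i\in P_n$, and put $s:=d(x,W_{j_n})$ and $\sigma_i:=\sum_{l\geq i}\lambda_l$. By (\ref{F1}), $\lambda_i\varepsilon\leq s+R\sigma_{i+1}$, so
\[
\sigma_i\leq s/\varepsilon+(1+R/\varepsilon)\sigma_{i+1}.
\]
Since $\sigma_{m+1}=0$ and $\sigma_0=1$, this gives $s\geq\gamma$ for some $\gamma>0$ depending only on $m,R,\varepsilon$. For $n'<n$ we have $N_{n'}\subset W_{j_n}$. Thus the finite sets $N_n$ are at mutual distance at least $\gamma$, and $S$ is closed and infinite. We have $e^*\geq1/R$ on $L$, and normalization has the continuous inverse $\ell\mapsto\ell/e^*(\ell)$. Hence $L$ is closed and one-sided.

Next we verify the scalarization property. Let $T=(x_1^*,\dots,x_m^*)$, and suppose that no convex combination of its components is nonnegative on $L$. By separation, some $x\in\conv S$ satisfies $Tx\in-\inte\R^m_+$. Put $z:=Tx/2$. By (\ref{F2}), $d(x,\conv F_j)\to0$. Hence, for all large $j$,
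\[
z\in T(\conv F_j)+\R^m_+=\conv\big(T(F_j)+\R^m_+\big).
\]
For large $n$, B\'ar\'any's theorem gives $y\in P_n$ with $Ty\leq z$ componentwise. If $n$ is large enough, a point of $N_n$ within $1/n$ of $y$ is mapped into $-\inte\R^m_+$. So $L$ has the scalarization property of order $m$.

Finally, choose $s_1,s_2\in S$ and $x^*\in X^*$ with $x^*(s_1)<x^*(s_2)$. Choose $c$ between these two values and outside the countable set $x^*(S)$. Put $f:=-e^*$ and $h:=x^*-ce^*$. The origin is the only zero of $h$ in $\cone L$, so it is an $L$-minimum. Inequality (\ref{FJ}) would give $\tau h(s_i)\geq y^*\geq0$ for $i=1,2$. Since $h(s_1)<0<h(s_2)$, this forces $\tau=y^*=0$.
\end{proof}

\section{Small sets of directions}

We now describe which directions can be dropped, first from a cone with a bounded base and then from the whole space.

\begin{cor}\label{least}
Let $B$ be an RN set contained in a hyperplane $\{e^*=1\}$, and put $C:=\cone B$. Among the sets $L$ with $\cl\conv\cone L=C$ that have the multiplier property of order $m$, there is a smallest one, namely
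\[
L_m:=\cl\{x/\|x\|\mid x\in\sk_{m-1}B\}.
\]
If $X$ is finite dimensional, then $\cone L_m$ is the closure of the union of the faces of $C$ of dimension at most $m$.
\end{cor}

\begin{proof}
Stegall's principle for linear functions and separation give $B=\cl\conv\sk_0B$. Hence $\cl\conv\cone L_m=C$. Every $L\subset C$ is one-sided, so the first assertion follows from Theorem \ref{main}.

In finite dimensions, exposed faces of $B$ are strongly exposed. By Asplund's theorem \cite{Asp}, every point of a face of dimension at most $m-1$ is a limit of points of exposed faces of dimension at most $m-1$. This gives the second assertion.
\end{proof}

\begin{examp}
Let $X$ be the space of real symmetric $n\times n$ matrices. Let $L$ consist of the positive semidefinite matrices of norm one and rank at most $r$, where $1\leq r<n$. A face of the positive semidefinite cone consists of the matrices of the cone with range in a given subspace. If that subspace has dimension $s$, the face has dimension $s(s+1)/2$. Hence $L$ has the multiplier property of order $m$ if and only if
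\[
m<\frac{(r+1)(r+2)}2.
\]
For linear equations this is the bound of Barvinok and Pataki \cite{Barv,Pat}. For $r=1$ we obtain the rule for one nonlinear objective and one nonlinear equality, although the only nonzero convex subcones of $\cone L$ are rays.
\end{examp}

\begin{examp}
In $X=\R\times\ell_2$, let $L$ consist of the directions of the vectors $(1,x)$ with $x\in\Delta_m$. By Example \ref{l2} and Theorem \ref{main}, $L$ has the multiplier property of order $m$. Yet $\cone L$ omits the extreme ray of $C$ through $(1,0)$. So the finite dimensional description in Corollary \ref{least} does not extend to Hilbert space.
\end{examp}

We call $L$ \emph{$m$-sufficient} if the Fritz John condition holds on all of $X$ at every $L$-minimum of every problem of rank at most $m$. This is the classical rule, in which the derivative of the Lagrangian vanishes. By Theorem \ref{rule}, $L$ is $m$-sufficient whenever $\sk_{m-1}B\subset\cone L$ for an RN set $B$ with $0\in\inte B$. Taking the unit ball of the $\ell_1$ norm, one finds that the directions with at most $m$ nonzero coordinates are $m$-sufficient in $\R^n$ and in $\ell_1$.

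For $m=1$ and $X=\R^n$, the sufficient sets are the positive spanning sets, whose least cardinality is $n+1$ \cite{Dav}. The next result extends this fact to all $m\leq n$. We write $\mathcal H^j$ for the $j$-dimensional Hausdorff measure and $\omega_j$ for the measure of the unit sphere of $\R^{j+1}$, so that $\omega_0=2$.

\begin{thm}\label{measure}
Let $X=\R^n$ with the Euclidean norm, and let $1\leq m\leq n$. Then
\[
\inf\{\mathcal H^{m-1}(L)\mid L\text{ is }m\text{-sufficient}\}=\frac{n-m+2}{2}\,\omega_{m-1}.
\]
\end{thm}

\begin{proof}
Let $L$ be $m$-sufficient. Let $E$ be a subspace of dimension $n-m+1$, written as the kernel of a linear surjection $h:X\to\R^{m-1}$. If a linear functional $f$ is nonnegative on $L\cap E$, then the origin is an $L$-minimum of $f$ subject to $h=0$. The classical rule shows that $f$ vanishes on $E$. So $L\cap E$ positively spans $E$, and
\begin{equation}\label{count}
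\#(L\cap E)\geq n-m+2.
\end{equation}
For $m=1$ and $m=n$, this is already the lower bound.

Suppose that $1<m<n$ and $\mathcal H^{m-1}(L)<\infty$. Split $L$ into a rectifiable Borel part $L'$ and a purely unrectifiable part $L''$. By the Besicovitch--Federer theorem \cite[Theorem 18.1]{Mat}, a purely $(m-1)$-unrectifiable Borel set of finite measure misses almost every affine subspace of codimension $m-1$. Central projections of small spherical caps are bi-Lipschitz and take great subspheres to affine subspaces. So almost every $E$ misses $L''$. The spherical Crofton formula \cite[3.2.48]{Fed}, for the invariant probability measure on the subspaces $E$, now gives
\[
\int\#(L\cap E)\,dE=\int\#(L'\cap E)\,dE=\frac{2\,\mathcal H^{m-1}(L')}{\omega_{m-1}}.
\]
Together with (\ref{count}), this proves the lower bound.

For the upper bound, write $\R^n=\R^{m-1}\oplus\R^{n-m+1}$. Let $e_1,\dots,e_{m-1}$ be a basis of the first summand, and put $e_0:=-\sum_{i=1}^{m-1}e_i$. Let $q_1,\dots,q_{n-m+2}$ be the vertices of a simplex with barycenter $0$ in the second summand. For $\varepsilon>0$, the $n+1$ vectors
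\[
e_1,\dots,e_{m-1},\quad e_0+\varepsilon q_1,\dots,e_0+\varepsilon q_{n-m+2}
\]
span $\R^n$ and have a linear dependence with positive coefficients. So they are the vertices of a simplex $B_\varepsilon$ with $0$ in its interior. The radial projection $L_\varepsilon$ of $\sk_{m-1}B_\varepsilon$ to the sphere is $m$-sufficient by Theorem \ref{rule}.

Exactly $n-m+2$ faces with $m$ vertices contain all of $e_1,\dots,e_{m-1}$. Each projects into a hemisphere of a great $(m-1)$-sphere, so it contributes at most $\omega_{m-1}/2$.

Any other face with $m$ vertices omits some $e_i$ with $i\geq1$. As $\varepsilon\to0$, its vertices tend to members of the linearly independent set $\{e_0,\dots,e_{m-1}\}\setminus\{e_i\}$. So the face stays away from $0$. Its radial projection, parametrized by barycentric coordinates, converges in $C^1$ to a map into an $(m-2)$-sphere. By the area formula, its contribution tends to zero. Hence $\limsup_{\varepsilon\to0}\mathcal H^{m-1}(L_\varepsilon)\leq(n-m+2)\omega_{m-1}/2$.
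\end{proof}

\section{Conclusions}

For one-sided sets of directions in spaces with the Radon--Nikod\'ym property, the convexity assumption in the directional multiplier rule can be replaced by a condition that is both necessary and sufficient. For problems of rank at most $m$, the directions in the closure of the $(m-1)$-skeleton of a base must be kept, and all the others can be dropped. Linear problems without constraints detect this condition, and they decide the validity of the nonlinear rule precisely in the spaces with the Radon--Nikod\'ym property.

For sets that are not one-sided, Theorem \ref{rule} gives only a sufficient condition, and Example \ref{twosided} shows that convexity of the $m$-dimensional linear images is not enough. We leave open a geometric characterization in that case, as well as whether the infimum in Theorem \ref{measure} is attained for $1<m<n$.

\end{document}
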